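# A SHORT PROOF OF THE DUALITY THEOREM FOR MAXIMUM ENTROPY RECONSTRUCTION WITH DERIVATIVE INFORMATION

Claude

*Autonomous unpublished manuscript*

Borwein, Lewis and Noll developed a duality theory for minimizing $\int_0^1\phi(x,x')\,dt$ under finitely many moment constraints, where $\phi$ is lower semicontinuous and convex and its domain has nonempty interior. We give a short, self-contained proof of their duality theorem. A single monotonicity inequality shows that every multiplier with finite dual value has bounded variation, and differentiating it gives the dual objective, including the singular and boundary terms. Under their constraint qualification we also obtain dual attainment and the formula that recovers a primal solution from a dual one. The Fisher information is treated as an application.

*Key words.* Convex duality, maximum entropy method, Fisher information, bounded variation.

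## 1. Introduction

Suppose an unknown density on $T=[0,1]$ is to be estimated from $N$ of its moments. Borwein, Lewis and Noll (1996), cited below as BLN, select an estimate by solving

$$
(P)\qquad\text{minimize}\quad I_\phi(x)=\int_T\phi(x(t),x'(t))\,dt\quad\text{subject to}\quad \int_Ta_i(t)x(t)\,dt=b_i,\quad i=1,\dots,N,
$$

over absolutely continuous functions $x$. The guiding example is the averaged Fisher information, with integrand $x'^2/x$. Since $\phi$ may take the value $+\infty$, the objective can conceal a state constraint such as $x\ge0$. The multiplier for the derivative may then fail to be absolutely continuous.

The main result of BLN describes the dual of $(P)$. Their Theorem 3.3 computes the conjugate of the Lagrangian, and their Theorem 4.3 recovers a primal solution from a dual one under a constraint qualification. The proof has several separate stages:

- bounded variation of the multiplier, by the Riesz representation theorem;
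- the integral term of the conjugate, by Vitali coverings;
- the singular terms and their support, by two localization arguments;
- the recovery formula, by two auxiliary Lagrangians.

There is also a route through the general theory of convex functions of measures. We refer to Goffman and Serrin (1964), Rockafellar (1971b), Demengel and Temam (1984), and Bouchitté and Valadier (1988). The treatment in Perkkiö (2017) combines an interchange theorem for suprema and integrals with Lusin's theorem, Michael's selection theorem and partitions of unity. Pennanen and Perkkiö (2013) apply this theory to problems of Bolza, first proving bounded variation and then invoking a conjugate formula. Several of these works cover vector-valued and time-dependent problems, which we do not consider.

Our purpose is to show that the theorem of BLN needs none of these constructions. We maximize the expression that defines the conjugate over $[0,t]$ instead of $[0,1]$, and call the result $G(t)$. *The advantage of $G$ over any constant path is nondecreasing in $t$*, because one can always switch to that path. Comparing two constant paths proves bounded variation, and differentiating proves the conjugate formula. The only approximation involved is one linear interpolation. Beyond elementary convexity, the tools are the Hahn–Banach theorem, the identity $\mathscr L_1^*=\mathscr L_\infty$, and the textbook facts on functions of bounded variation recalled in Definition 2.1.

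The ingredients have classical origins. The function $G$ is modelled on Jordan's variation function, and its monotonicity is an instance of the dynamic programming principle. Bounding a measure below by the supremum of a family of measures is a familiar device; compare Ambrosio, Fusco and Pallara (2000, Lemma 2.35). Multipliers of bounded variation, and the reading of optimality conditions from a sum of nonnegative gaps, are standard in convex control; see Rockafellar (1972), Hager and Mitter (1976), and Pennanen and Perkkiö (2013, Theorem 4.1). Our contribution is the use of $G$ to obtain the regularity of the multiplier and all terms of the conjugate together.

The duality theorem is stated and proved in §2. In §3, which that proof does not need, we treat primal existence and the Fisher information.

**Notation.** We write $\mathscr A(T)$ for the absolutely continuous functions on $T$. The $a_i$ lie in $\mathscr L_\infty(T)$, and $Ax=(\int_Ta_ix\,dt)_{i=1}^N$, $A^t\lambda=\sum_i\lambda_ia_i$.

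Throughout, $\phi:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex, and $\operatorname{dom}\phi$ has nonempty interior. Both $\phi$ and its conjugate $\phi^*$ have affine minorants. Hence

$$J_\phi(x,y)=\int_T\phi(x(t),y(t))\,dt$$

and $J_{\phi^*}$ are well defined on pairs of integrable functions, with values in $\mathbb R\cup\{+\infty\}$. Also, $\phi$ is bounded on every closed segment in its domain. We take $\operatorname{dom}J_\phi$ as a subset of $\mathscr A(T)\times\mathscr L_1(T)$, and set

$$m=\inf\{\xi:(\xi,\eta)\in\operatorname{dom}\phi\},\qquad M=\sup\{\xi:(\xi,\eta)\in\operatorname{dom}\phi\},$$

with the convention $0\cdot(\pm\infty)=0$. A function $x$ is *feasible* if $I_\phi(x)<+\infty$ and $Ax=b$. Like BLN, we assume that a feasible function exists. The value of $(P)$ is denoted by $V(P)$.

## 2. Duality

Treating $x'$ as a separate variable $y$ leads to the Lagrangian

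$$L(x,y;w,\lambda)=J_\phi(x,y)+\langle w,x'-y\rangle+\langle\lambda,Ax-b\rangle,$$

where $x\in\mathscr A(T)$, $y\in\mathscr L_1(T)$, $w\in\mathscr L_\infty(T)$ and $\lambda\in\mathbb R^N$. Its conjugate is

$$L^*(r,s;w,\lambda)=\sup_{x,y}\{\langle r,x\rangle+\langle s,y\rangle-L(x,y;w,\lambda)\},\qquad r\in\mathscr L_1(T),\ s\in\mathscr L_\infty(T),$$

and the dual program is

$$(P^*)\qquad\text{maximize}\quad D(w,\lambda)=\inf_{x,y}L(x,y;w,\lambda)=-L^*(0,0;w,\lambda).$$

Taking $y=x'$ with $x$ feasible gives weak duality, $D(w,\lambda)\le V(P)$.

Let $S$ be the closed linear span in $\mathscr L_1(T)\times\mathbb R^N$ of the convex set

$$K=\{(x'-y,\,Ax-b):(x,y)\in\operatorname{dom}J_\phi\}.$$

The constraint qualification $(CQ_2)$ of BLN reads:

$$(CQ)\qquad\text{for each }k\in S\text{ there is }\tau>0\text{ with }\tau k\in K.$$

**DEFINITION 2.1.** Extend a function $f$ of bounded variation on $T$ by $f(0)$ to the left and by $f(1)$ to the right. Its distributional derivative $df$ is a finite signed measure on $T$ of total mass $f(1)-f(0)$, and it is nonnegative if $f$ is nondecreasing. By Lebesgue's theorems, $f$ is differentiable a.e. and $df=f'\,dt+d_sf$, with $d_sf$ singular.

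We write $w\in BV$ if $w\in\mathscr L_\infty(T)$ has a representative of bounded variation. *We always choose one with $w(0)=w(1)=0$*, so that boundary values appear as atoms of $dw$. The measure $dw$ is then independent of the choice. Let $\mu=d_sw$, with Jordan decomposition $\mu=\mu^+-\mu^-$. Integration by parts takes the form

$$-\int_Twx'\,dt=\int_Tw'x\,dt+\int_Tx\,d\mu,\qquad x\in\mathscr A(T).\tag{2.1}$$

We can now state the duality theorem of BLN.

**THEOREM 2.1.**

(a) *If $w\notin BV$, then $L^*(r,s;w,\lambda)=+\infty$. If $w\in BV$, then*

$$L^*(r,s;w,\lambda)=J_{\phi^*}(r+w'-A^t\lambda,\ s+w)+\langle\lambda,b\rangle+M\mu^+(T)-m\mu^-(T).\tag{2.2}$$

(b) *Suppose $(CQ)$ holds. Then $(P^*)$ has an optimal solution, and its value is $V(P)$.*

(c) *Suppose $(CQ)$ holds. A feasible $x$ and a pair $(w,\lambda)$ are optimal for $(P)$ and $(P^*)$, respectively, if and only if $w\in BV$,*

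$$(x(t),x'(t))\in\partial\phi^*\big(w'(t)-A^t\lambda(t),\ w(t)\big)\quad\text{for almost all }t,\tag{2.3}$$

*and*

$$\mu^+\text{ is concentrated on }\{x=M\},\qquad\mu^-\text{ is concentrated on }\{x=m\}.\tag{2.4}$$

The substance of the theorem is in the following lemma.

**LEMMA 2.2.** *For $p\in\mathscr L_1(T)$ and $q,w\in\mathscr L_\infty(T)$, let*

$$F(x,y)=\int_T\big(px+qy-wx'-\phi(x,y)\big)\,dt,\qquad\Sigma=\sup_{(x,y)\in\operatorname{dom}J_\phi}F(x,y).$$

*If $w\notin BV$, then $\Sigma=+\infty$. If $w\in BV$, then $\Sigma$ equals*

$$R=J_{\phi^*}(p+w',q)+M\mu^+(T)-m\mu^-(T).$$

**PROOF.** Let $w\in BV$ and $(x,y)\in\operatorname{dom}J_\phi$. By (2.1),

$$
\begin{aligned}
R-F(x,y)={}&\int_T\big[\phi(x,y)+\phi^*(p+w',q)-(p+w')x-qy\big]\,dt\\
&+\int_T(M-x)\,d\mu^++\int_T(x-m)\,d\mu^-.
\end{aligned}\tag{2.5}
$$

The first integrand is nonnegative by the Fenchel–Young inequality. So are the other two, since $m\le x\le M$ holds a.e., and hence everywhere by continuity. Thus $\Sigma\le R$.

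It remains to show that $\Sigma<+\infty$ implies $w\in BV$ and $\Sigma\ge R$. Assume $\Sigma<+\infty$.

*Step 1: monotonicity.* Fix a representative of $w$ with $w(0)=w(1)=0$. Let $E$ consist of $0$, $1$ and the Lebesgue points of $w$, so that $E$ has full measure. A *path* is a continuous, piecewise affine map $z=(x,y):T\to\operatorname{dom}\phi$. Put

$$g_z(t)=w(t)x(t)+\int_0^t\big(px+qy-wx'-\phi(x,y)\big),\qquad G(t)=\sup_zg_z(t).$$

Then $G(0)=0$ and $G(1)\le\Sigma$. Each $\zeta=(\xi,\eta)\in\operatorname{dom}\phi$ is a constant path, with

$$g_\zeta(t)=\xi w(t)+\int_0^t\big(\xi p+\eta q-\phi(\zeta)\big).\tag{2.6}$$

We claim that

$$G(t)\ \ge\ G(t_0)+g_\zeta(t)-g_\zeta(t_0)\qquad\text{for }t_0<t\text{ in }E.\tag{2.7}$$

For $t_0=0$ this just says $G(t)\ge g_\zeta(t)$. For $t_0>0$, take any path $z=(x,y)$. Let $z_h$ equal $z$ on $[0,t_0]$, equal $\zeta$ on $[t_0+h,1]$, and be affine in between. On $[t_0,t_0+h]$ the path $z_h$ stays in a fixed segment of $\operatorname{dom}\phi$. As $h\downarrow0$, the only contribution of this interval that survives is therefore

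$$-\frac{\xi-x(t_0)}{h}\int_{t_0}^{t_0+h}w\ \longrightarrow\ -\big(\xi-x(t_0)\big)w(t_0).$$

Consequently

$$G(t)\ge\lim_{h\downarrow0}g_{z_h}(t)=g_z(t_0)+\xi\big(w(t)-w(t_0)\big)+\int_{t_0}^t\big(\xi p+\eta q-\phi(\zeta)\big).$$

Taking the supremum over $z$ proves (2.7).

*Step 2: bounded variation.* By (2.7), each $G-g_\zeta$ is nondecreasing on $E$. It is bounded there, since it is finite at $0$ and $1$. Choose two points of $\operatorname{dom}\phi$ with different first coordinates, and subtract the two corresponding monotone functions. By (2.6), the difference is a nonzero multiple of $w$ plus an absolutely continuous function. Hence $w$ has bounded variation on $E$, and then so has $G$.

On the null set $T\setminus E$, redefine $w$ and $G$ as their right-hand limits along $E$, and keep (2.6). Now $w$ and $G$ have bounded variation on $T$, and every $G-g_\zeta$ is nondecreasing on $T$.

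*Step 3: differentiation.* At almost every $t$, the functions $G$ and $w$ are differentiable and the primitives of $p$ and $q$ have derivatives $p(t)$ and $q(t)$. At any such point, $G'(t)\ge g_\zeta'(t)$ for all $\zeta$ simultaneously. Taking the supremum over $\zeta$ gives

$$G'\ge\phi^*(p+w',q)\quad\text{a.e.}$$

The nonnegative measure $d(G-g_\zeta)$ has nonnegative singular part, so $d_sG\ge\xi\mu$. Let $T=T^+\cup T^-$ be a Hahn decomposition for $\mu$. Evaluate the last inequality on $T^+$ and let $\xi\to M$; then evaluate it on $T^-$ and let $\xi\to m$. This yields

$$d_sG(T^+)\ge M\mu^+(T),\qquad d_sG(T^-)\ge-m\mu^-(T).$$

Adding the three estimates,

$$\Sigma\ge G(1)-G(0)=\int_TG'\,dt+d_sG(T)\ge R.\qquad\square$$

**PROOF OF THEOREM 2.1.** (a) Apply the lemma with $p=r-A^t\lambda$ and $q=s+w$.

(b) We use the usual Hahn–Banach argument. If $V=V(P)$ is $-\infty$, weak duality leaves nothing to prove. Otherwise define, for $k\in S$,

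$$\pi(k)=\inf\Big\{\frac{J_\phi(x,y)-V}{\tau}:\ \tau>0,\ (x,y)\in\operatorname{dom}J_\phi,\ (x'-y,Ax-b)=\tau k\Big\}.$$

By $(CQ)$ we have $\pi<+\infty$, and $\pi(0)=0$ by the definition of $V$. The function $\pi$ is positively homogeneous, and it is subadditive because $J_\phi$ is convex. In particular $0\le\pi(k)+\pi(-k)$, so $\pi$ is real-valued.

Choose a linear functional below $\pi$ and extend it linearly to $\mathscr L_1(T)\times\mathbb R^N$. Write it as $(z,\theta)\mapsto-\ell(z)-\langle\lambda,\theta\rangle$. Taking $\tau=1$ gives

$$J_\phi(x,y)+\ell(x'-y)+\langle\lambda,Ax-b\rangle\ge V\qquad\text{for all }x,y.\tag{2.8}$$

The functional $\ell$ is automatically continuous. Indeed, choose a segment $[\xi_0-\epsilon,\xi_0+\epsilon]\times\{\eta_0\}$ in $\operatorname{dom}\phi$ with $\epsilon>0$. For $\|z\|_1\le\epsilon$, insert $x(t)=\xi_0+\int_0^tz$ and $y\equiv\eta_0$ in (2.8). Both $J_\phi(x,y)$ and $Ax$ are bounded independently of $z$, so $\ell$ is bounded below on a ball. Thus $\ell=\langle w,\cdot\rangle$ for some $w\in\mathscr L_\infty(T)$, and (2.8) says that $D(w,\lambda)\ge V$.

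(c) By (b), the feasible $x$ and the pair $(w,\lambda)$ are both optimal exactly when $I_\phi(x)=D(w,\lambda)$. By (a), this forces $w\in BV$. For $w\in BV$, put $p=-A^t\lambda$, $q=w$ and $y=x'$ in (2.5). Since $Ax=b$, the left side is $I_\phi(x)-D(w,\lambda)$. It vanishes exactly when the three nonnegative integrals on the right vanish, and these conditions are (2.3) and (2.4). $\square$

**REMARK.** BLN write the boundary terms separately. Let $du$ be the restriction of $\mu$ to $(0,1)$, so that

$$\mu=du+w(0+)\delta_0-w(1-)\delta_1.$$

The three measures on the right are mutually singular. Hence the last two terms of (2.2) equal

$$M\,du^+(T)-m\,du^-(T)+Q\,w(0+)-P\,w(1-).$$

Here $Q=M$ if $w(0+)>0$ and $Q=m$ otherwise, while $P=M$ if $w(1-)\le0$ and $P=m$ otherwise. This is formula (3.4) of BLN.

Thus part (a) contains their Proposition 3.2, Theorem 3.3 and Lemma 3.4 (the case $w=0$, $\lambda=0$). It also gives their Proposition 4.1, since a finite value and $M=+\infty$ force $\mu^+=0$. Part (b) is their Proposition 3.1, and part (c) contains their Proposition 4.2 and Theorem 4.3.

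## 3. Special cases

We begin with a convenient test for the constraint qualification.

**PROPOSITION 3.1.** *Suppose some $x_0\in C^1(T)$ satisfies $Ax_0=b$ and $(x_0(t),x_0'(t))\in\operatorname{int}\operatorname{dom}\phi$ for all $t$. Then $(CQ)$ holds.*

**PROOF.** The finite-dimensional space $Y=A(\mathscr L_1(T))$ equals $A(C^1(T))$ by density, and $S\subset\mathscr L_1(T)\times Y$. Given $(z,\theta)\in S$, let $Z(t)=\int_0^tz$ and choose $h\in C^1(T)$ with $Ah=\theta-AZ$. For small $\tau>0$, the pair

$$x=x_0+\tau(Z+h),\qquad y=x_0'+\tau h'$$

lies in $\operatorname{dom}J_\phi$, and $(x'-y,Ax-b)=\tau(z,\theta)$. $\square$

Next comes the existence theorem, Theorem 4.7 of BLN; see also Rockafellar (1971a). BLN obtain it from a bidual program, but Tonelli's direct method suffices. Their dual constraint qualification, with the boundary conditions of their program $(Q)$ written out, is the following.

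$(CQ^*)$ For each $z\in\mathscr L_1(T)$ there are $\tau>0$, $\lambda\in\mathbb R^N$, $u\in\mathscr L_1(T)$ and $v\in\mathscr A(T)$ such that $v(0)=v(1)=0$, $J_{\phi^*}(u,v)<+\infty$ and $u-v'+A^t\lambda=\tau z$.

A function $\psi$ on $\mathbb R$ is called *coercive* if $\psi(\eta)/|\eta|\to+\infty$ as $|\eta|\to\infty$.

**THEOREM 3.2.** *Suppose $(CQ^*)$ holds and $\phi(\xi_0,\cdot)$ is coercive for some $(\xi_0,\eta_0)\in\operatorname{dom}\phi$. Then $(P)$ has an optimal solution.*

**PROOF.** Let $(x_n)$ be a minimizing sequence with $I_\phi(x_n)\le C$. For each $z\in\mathscr L_1(T)$, condition $(CQ^*)$ and the Fenchel–Young inequality give

$$\tau\langle z,x_n\rangle=\langle u,x_n\rangle+\langle v,x_n'\rangle+\langle\lambda,b\rangle\le C+J_{\phi^*}(u,v)+\langle\lambda,b\rangle.$$

By the uniform boundedness principle, $\|x_n\|_\infty\le\rho$ for some $\rho$.

For each $\kappa>0$ there is $C_\kappa\ge0$ such that $\phi(\xi,\eta)\ge\kappa|\eta|-C_\kappa$ whenever $|\xi|\le\rho$. Otherwise there would be points $(\xi_k,\eta_k)$ with $|\xi_k|\le\rho$, $\phi(\xi_k,\eta_k)\le\kappa|\eta_k|$ and, say, $\eta_k\to+\infty$. Form their convex combinations with $(\xi_0,\eta_0)$, giving them weight $t/\eta_k$. Lower semicontinuity then yields $\phi(\xi_0,\eta_0+t)\le\phi(\xi_0,\eta_0)+\kappa t$ for all $t>0$, contrary to coercivity.

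It follows that $\kappa\int_B|x_n'|\le C+C_1+C_\kappa\operatorname{meas}(B)$ for every measurable $B\subset T$, so $(x_n')$ is uniformly integrable. By the Dunford–Pettis theorem, a subsequence of $(x_n)$ converges weakly in $\mathscr A(T)\cong\mathbb R\times\mathscr L_1(T)$. The functional $I_\phi$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and the limit solves $(P)$. $\square$

Now consider the Csiszár integrands

$$\phi(\xi,\eta)=\begin{cases}\xi\,\psi(\eta/\xi),&\xi>0,\\0,&\xi=\eta=0,\\+\infty,&\text{otherwise},\end{cases}\tag{3.1}$$

where $\psi$ is lower semicontinuous, convex, coercive, finite on $[0,\infty)$, and strictly convex on its domain. Then $\psi^*$ is finite and continuously differentiable (Rockafellar 1970, §§13 and 26). We have $m=0$ and $M=+\infty$, and $\phi^*$ is the indicator function of $\{(r,s):r+\psi^*(s)\le0\}$.

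**COROLLARY 3.3.** *Let $\phi$ be as in (3.1), and let $1\in\operatorname{lin}\{a_1,\dots,a_N\}$. Then $(P)$ has an optimal solution $\bar x$. If also $(CQ)$ holds and $b\ne0$, then $\bar x$ is unique and strictly positive, and $(P^*)$ has the same value and solutions as*

$$\text{maximize}\ -\langle\lambda,b\rangle\quad\text{subject to}\quad w\in\mathscr A(T),\quad w'+\psi^*(w)=A^t\lambda,\quad w(0)=w(1)=0.\tag{3.2}$$

*In that case every solution $(\bar w,\bar\lambda)$ of (3.2) gives*

$$\bar x(t)=C\exp\int_0^t\psi^{*\prime}(\bar w(s))\,ds,\tag{3.3}$$

*with $C>0$ determined by $A\bar x=b$.*

**PROOF.** Given $z\in\mathscr L_1(T)$, put $v(t)=t\int_Tz-\int_0^tz$ and $u\equiv-\max_t\psi^*(v(t))$. Choose $\lambda$ so that $A^t\lambda$ is the constant $\int_Tz-u$. This verifies $(CQ^*)$ with $\tau=1$. Since $\phi(1,\cdot)=\psi$, Theorem 3.2 applies.

Now assume $(CQ)$ and $b\ne0$, and let $(\bar w,\bar\lambda)$ solve $(P^*)$. The subdifferential of $\phi^*$ is a normal cone, so (2.3) gives

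$$\bar x'=\psi^{*\prime}(\bar w)\,\bar x,\qquad\bar x\,\big(\bar w'+\psi^*(\bar w)-A^t\bar\lambda\big)=0\quad\text{a.e.}$$

The first equation is linear with a bounded coefficient, so (3.3) holds. Since $b\ne0$, the constant $C$ is positive and uniquely determined. Hence $\bar x$ is unique and strictly positive.

By (2.4), the singular measure of $\bar w$ vanishes. Together with the second equation, this shows that $(\bar w,\bar\lambda)$ is feasible for (3.2). Finally, by (2.2), every pair feasible for (3.2) has $D(w,\lambda)=-\langle\lambda,b\rangle$. $\square$

**EXAMPLE 3.1.** *Fisher information.* Take $\psi(\eta)=\eta^2$. As in Proposition 4.5 of BLN, assume that:

- $1\in\operatorname{lin}\{a_1,\dots,a_N\}$;
- the $a_i$ are linearly independent on every set of positive measure;
- $b=A\hat x$ for some nonzero $\hat x\ge0$ in $\mathscr L_1(T)$.

Then $b\ne0$. Moreover, $b$ lies in the convex cone $\{Ax:x\in C^1(T),\ x>0\}$. If it did not, separation in $\mathbb R^N$ would give $\lambda\ne0$ with $A^t\lambda\ge0$ a.e. and $\langle A^t\lambda,\hat x\rangle=\langle\lambda,b\rangle\le0$. Then $A^t\lambda$ would vanish a.e. on $\{\hat x>0\}$, contradicting independence.

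Proposition 3.1 and Corollary 3.3 therefore apply. The dual constraint is the Riccati problem

$$w'+\tfrac14w^2=A^t\lambda,\qquad w(0)=w(1)=0,$$

and the unique primal solution is $\bar x(t)=C\exp\big(\tfrac12\int_0^t\bar w\big)$. Its positivity comes directly from duality and needs no separate variational argument.

**REMARK.** Theorem 2.1 and Corollary 4.8 of BLN assert uniqueness without a constraint qualification, but some further hypothesis is needed. Take the Fisher information with $a_1=1$, $a_2=\chi_{[1/3,2/3]}$ and $b=(1,0)$. Each feasible function is a convex combination of feasible functions supported in the left and right thirds of $T$, and $I_\phi$ is affine along this decomposition. Hence some solution is supported in one third, and its mirror image is a second solution. This does not affect their duality theorem.

**Conclusion.** The duality theorem of BLN holds under its original hypotheses for three short reasons. The monotonicity inequality (2.7) gives bounded variation and the dual objective. The Hahn–Banach theorem gives dual attainment under $(CQ)$. The identity (2.5) then gives the optimality conditions.
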